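\documentclass{article}
\usepackage{fullpage,parskip,booktabs}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\Id}{\mathrm{I}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\deff}{d_{\mathrm{eff}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Squaring the Preconditioner: Horizon-Free Regret for\\ Contextual Recommendation from Two Running Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In contextual recommendation, a learner infers a hidden linear utility from the actions a user takes.
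The CoRectron algorithm of Sakaue (2026) stores the sum $S$ of its residuals and the regularized sum $A$ of their outer products, predicts $A^{-1}S$, and has regret $O(d\log T)$ over $T$ rounds in dimension $d$.
We determine the best regret obtainable from these two sums.
Predicting $A^{-2}S$ instead gives regret at most $8d$ for every $T$, at the same order of computational cost.
This is optimal up to a constant factor: every deterministic rule based on the two sums has regret $\Omega(\min\{d,\sqrt T\})$, although unrestricted learners achieve $O(\sqrt d)$.
We also show that $1$ and $2$ are the only useful exponents for long horizons.
For $d\ge3$, the rule $A^{-p}S$ has regret $T^{\Omega(1)}$ for every other $p\ge0$, including every $p$ between $1$ and $2$, however it is regularized.
For CoRectron itself, the worst-case regret is exactly $(\sqrt{(d-1)(d-2)}+o(1))\log T$.
\end{abstract}

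\section{Introduction}
Many decision systems see what their users choose but never see how much the choice was worth.
\emph{Contextual recommendation}, also called \emph{online inverse linear optimization}, models learning from such feedback \cite{BPS17,BFL21,GGK21,STBO25}.

Specifically, in round $t$ the learner forms a prediction $\hat w_t$, receives a feasible set $\X_t$, and recommends a maximizer $\hat x_t$ of $\ip{\hat w_t}{\cdot}$ over $\X_t$.
The user then reveals a maximizer $x_t$ of $\ip{u}{\cdot}$, where $u$ is unknown.
With the \emph{residual} $z_t=x_t-\hat x_t$, the regret is $R_T(u)=\sum_{t\le T}\ip{u}{z_t}$.

Sakaue \cite{Sak26a} showed that a very small state suffices for regret $O(d\log T)$.
His algorithm, CoRectron, is a version of the second-order perceptron \cite{CCG05}. It keeps two running sums,
\begin{equation}\label{eq:sums}
 S_t=\sum_{i\le t}z_i,\qquad A_t=\lambda\Id+\sum_{i\le t}z_i\otimes z_i,
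\end{equation}
and predicts $\hat w_{t+1}=A_t^{-1}S_t$.
This state gives all residuals the same weight and ignores their order.
Later algorithms reduced the regret to $O(d)$ \cite{Cai26} and then to the optimal $O(\sqrt d)$ \cite{Sak26b,Gup26}, using richer states that involve reweighted updates, revoked updates, or multiscale weights.

CoRectron thus makes two separate choices: what to remember, and how to turn that memory into a prediction.
It is natural to wonder which of them is responsible for the gap.
Our question is: \emph{what is the best regret achievable from the two sums \eqref{eq:sums}, and is $A^{-1}S$ the right way to use them?}

\begin{table}[t]
\centering
\caption{Worst-case regret in $\R^d$, $d\ge3$, with optimal-action feedback, $\|u\|=1$, and feasible sets of diameter at most $1$.}
\label{tab:results}
\medskip
\begin{tabular}{lll}
\toprule
Prediction & Regret & Reference\\
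\midrule
$A^{-1}S$ & $O(d\log T)$ & \cite{Sak26a}\\
Best unrestricted rule ($T\ge d$) & $\Theta(\sqrt d)$ & \cite{Sak26b,Gup26}\\
\midrule
$A^{-2}S$, $\lambda=16d$ & at most $8d$ & Corollary~\ref{cor:rates}\\
Best function of $(t,S,A)$ & $\Theta(\min\{d,\sqrt T\})$ & Theorem~\ref{thm:lower}\\
$A^{-1}S$, any fixed $\lambda$ & $(\sqrt{(d-1)(d-2)}+o(1))\log T$ & Theorem~\ref{thm:exact}\\
$A^{-p}S$, $p\ge0$, $p\notin\{1,2\}$, any $\lambda$ & $T^{\Omega(1)}$ & Theorem~\ref{thm:other}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Our contributions}
We show that the factor $\log T$ comes from the prediction rule, while the linear dependence on $d$ comes from the memory. Table~\ref{tab:results} lists the bounds.
\begin{enumerate}
\item \textbf{Horizon-free regret by squaring.} The prediction $A^{-2}S$ has regret at most $8d$. It needs no projection and takes $O(d^2)$ time per round. To our knowledge, it is the first horizon-free algorithm that uses only \eqref{eq:sums}. In Hilbert spaces, it removes the logarithms from the effective-dimension bound of \cite{Sak26a} under optimal feedback.
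\item \textbf{Optimality.} No deterministic function of $(t,S,A)$ has regret $o(d)$ once $T\ge d^2$. We assume no continuity, symmetry, or efficiency. Hence a richer state is necessary for the $O(\sqrt d)$ rate.
\item \textbf{Exact regret of CoRectron.} Its logarithm is real for $d\ge3$, with leading constant $\sqrt{(d-1)(d-2)}$.
\item \textbf{Two isolated exponents.} Every other power of the preconditioner has polynomial regret, already in $\R^3$. For example, $p=1.99$ and $p=2.01$ both fail.
\end{enumerate}

\textbf{Our core idea: steering the least-squares solution.\;}
The vector $v=A^{-1}S$ is the ridge regression of the constant $1$ on the residuals, and the regret equals $\ip{Au}{v}$.
Optimal feedback gives $\|Au\|\le\lambda+R_T(u)$, so it suffices to keep $\|v\|$ below a constant smaller than $1$.
While $\|v\|\le1$, a new residual $z$ moves $v$ by a nonnegative multiple of $A^{-1}z$.
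If we predict $A^{-1}v$, then optimality of the recommendation forces this move to have a nonpositive inner product with $v$.
Only the squared step lengths accumulate, and their sum is bounded independently of $T$.

\textbf{Lower bounds.\;}
To defeat an arbitrary rule, we hide each informative residual inside an orthonormal basis, whose contribution to $A$ does not reveal which vector mattered.
The learner could try to save this information in $S$, since its predictions constrain the residuals.
We prove that a constant fraction of all possible sums remains reachable whatever it does.

\textbf{Organization.\;}
Section~\ref{sec:setup} fixes the setting.
Section~\ref{sec:square} analyzes the squared rule, and Section~\ref{sec:lower} proves its optimality.
Sections~\ref{sec:exact} and~\ref{sec:other} treat the exponent $1$ and the remaining exponents.
Section~\ref{sec:impl} covers computation.

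\subsection{Related work}
B\"armann et al.\ \cite{BPS17} obtained regret $O(\sqrt T)$, and logarithmic bounds followed from cutting planes \cite{BFL21,GGK21} and the Online Newton Step \cite{STBO25}.
Gollapudi et al.\ \cite{GGK21} also gave a horizon-free bound of $\exp(O(d\log d))$.
Cai et al.\ \cite{Cai26} achieved $O(d)$ efficiently, and theirs is the earlier result closest to our upper bound.
Sakaue \cite{Sak26b} reached $O(\sqrt d)$, which Gupta et al.\ \cite{Gup26} made efficient by revoking metric updates.
Further work added adaptivity to suboptimal feedback \cite{Sak26c} and quadratic overhead per round \cite{Quad26}.
The idea of replacing a log-determinant by a trace comes from this line of work \cite{Cai26,Gup26,Sak26c}.
Those methods obtain it by changing the matrix update, which we leave unchanged.
For learners based on \eqref{eq:sums}, we know of no earlier lower bound beyond the general $\Omega(\sqrt d)$.

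The family $A^{-p}S$ contains the perceptron ($p=0$), the dual-averaging form of full-matrix AdaGrad ($p=1/2$) \cite{DHS11}, and the second-order perceptron ($p=1$).
The usual analysis needs $A\mapsto A^{-p}$ to be operator decreasing, which fails for $p>1$.
Foster et al.\ \cite{FRS18} study online learning from additive statistics through martingale inequalities.

Lai and Wei \cite{LW82} showed that least squares with an adaptive design can be inconsistent when the smallest eigenvalue of the design is logarithmic in the largest; see also Lattimore \cite{Lat23}.
Their phenomenon inspired our constructions in Sections~\ref{sec:exact} and~\ref{sec:other}.
Section~\ref{sec:lower} is a resisting-oracle argument in the tradition of \cite{NY83}.

\section{Problem setting and background}\label{sec:setup}
Actions lie in a real Hilbert space $\VV$, and all lower bounds concern $\VV=\R^d$.
We assume that $\|u\|=1$ and that each $\X_t$ is nonempty, weakly compact, and of diameter at most $1$.
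Our $z_t$ and $S_t$ are $-g_t$ and $-\zeta_t$ in the notation of \cite{Sak26a}.
Write $r_t=\ip{u}{z_t}$, so that $R_T(u)=\ip{u}{S_T}$.

Any feasible user action satisfies the \emph{sign condition}
\begin{equation}\label{eq:sign}
 \ip{\hat w_t}{z_t}\le0.
\end{equation}
Feedback is optimal except in Section~\ref{sec:square}, where we allow cumulative suboptimality $\Delta_T=\sum_t\max_{x\in\X_t}\ip{u}{x-x_t}$.
The negative parts of the $r_t$ sum to at most $\Delta_T$. Since $A_Tu=\lambda u+\sum_t r_tz_t$, we get
\begin{equation}\label{eq:Au}
 \|A_Tu\|\le\lambda+\sum_t|r_t|\le\lambda+R_T(u)+2\Delta_T.
\end{equation}

\textbf{Two-sum learners.\;}
A \emph{two-sum learner} predicts $\hat w_t=F(t,S_{t-1},A_{t-1})$ for a Borel function $F$, which may depend on $d$ and $T$.
The \emph{$p$-rule} is the two-sum learner $\hat w_t=A_{t-1}^{-p}S_{t-1}$.

\textbf{Legal moves.\;}
As in \cite{Sak26a}, the optimization oracle may return any maximizer, so worst-case regret includes the worst case over ties.
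Call $z$ a \emph{legal move} if $\|z\|\le1$ and $\ip{\hat w_t}{z}\le0\le\ip{u}{z}$.
Every legal move occurs as a residual: take $\X_t=\{0,z\}$, $\hat x_t=0$, and $x_t=z$.
We therefore describe hard instances as sequences of legal moves, padded with zeros to length $T$.
If $z\perp u$ and $\|z\|\le1$, then at least one of $\pm z$ is legal.

\textbf{Effective dimension.\;}
Let $K_T$ be the Gram matrix of the residuals, with eigenvalues $\kappa_i$. Then
\begin{equation}\label{eq:deff}
 \deff(\lambda):=\sum_i\frac{\kappa_i}{\kappa_i+\lambda}=\lambda\tr(A_0^{-1}-A_T^{-1}).
\end{equation}
The operator in the trace has finite rank.
The quantity $\deff(\lambda)$ is at most $\dim\VV$, is nonincreasing in $\lambda$, and does not increase when residuals are deleted.

\section{Squared CoRectron}\label{sec:square}

\subsection{Algorithm description}
Algorithm~\ref{alg:square} is the $2$-rule. It differs from CoRectron only in the exponent on line 2.

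\begin{algorithm}[h]
\caption{Squared CoRectron}\label{alg:square}
\begin{algorithmic}[1]
\Require $\lambda>0$, $A_0=\lambda\Id$, $S_0=0$
\For{$t=1,2,\dots$}
 \State $\hat w_t\gets A_{t-1}^{-2}S_{t-1}$
 \State Receive $\X_t$ and recommend $\hat x_t\in\argmax_{x\in\X_t}\ip{\hat w_t}{x}$
 \State Receive $x_t$ and set $z_t\gets x_t-\hat x_t$
 \State $S_t\gets S_{t-1}+z_t$ and $A_t\gets A_{t-1}+z_t\otimes z_t$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Template regret bound}
\begin{theorem}[Horizon-free bound]\label{thm:main}
Let $\varepsilon\in(0,1)$, and run Algorithm~\ref{alg:square} with arbitrary feasible feedback.
If $\lambda\ge(1+1/\varepsilon)^2\deff(\lambda)$, then
\[
 R_T(u)\le\varepsilon\|A_Tu\|
 \qquad\text{and}\qquad
 R_T(u)\le\frac{\varepsilon}{1-\varepsilon}\,(\lambda+2\Delta_T).
\]
\end{theorem}
\begin{proof}
Let $v_t=A_t^{-1}S_t$. Lemma~\ref{lem:steer} below gives $\|v_T\|\le\varepsilon$.
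Hence $R_T(u)=\ip{A_Tu}{v_T}\le\varepsilon\|A_Tu\|$.
Substituting \eqref{eq:Au} and rearranging proves the second bound.
\end{proof}

\begin{lemma}[Steering]\label{lem:steer}
Under the assumptions of Theorem~\ref{thm:main}, $\|v_t\|\le\varepsilon$ for all $t\le T$.
\end{lemma}
\begin{proof}
We use induction, starting from $v_0=0$. Suppose the claim holds before time $t$.
From \eqref{eq:sums},
\[
 v_t=v_{t-1}+c_tA_t^{-1}z_t,\qquad c_t:=1-\ip{v_{t-1}}{z_t}\in[0,1+\varepsilon].
\]
Let $\mu_t=\ip{z_t}{A_{t-1}^{-1}z_t}$. The Sherman--Morrison formula gives
\[
 A_t^{-1}z_t=\frac{A_{t-1}^{-1}z_t}{1+\mu_t},
 \qquad
 \tr(A_{t-1}^{-1}-A_t^{-1})=\frac{\|A_{t-1}^{-1}z_t\|^2}{1+\mu_t}\ge\|A_t^{-1}z_t\|^2.
\]
Since $\hat w_t=A_{t-1}^{-1}v_{t-1}$, the sign condition yields
$\ip{v_{t-1}}{A_t^{-1}z_t}=\ip{\hat w_t}{z_t}/(1+\mu_t)\le0$. Therefore
\[
 \|v_t\|^2\le\|v_{t-1}\|^2+(1+\varepsilon)^2\tr(A_{t-1}^{-1}-A_t^{-1}).
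\]
The same inequality holds at all earlier times. Summing and using \eqref{eq:deff} gives
$\|v_t\|^2\le(1+\varepsilon)^2\deff(\lambda)/\lambda\le\varepsilon^2$.
\end{proof}

\subsection{Instantiating regret bounds}
The effective dimension is observable, so $\lambda$ can be found by doubling.
The \emph{doubling version} starts with $\lambda=1$.
Whenever the residuals since the last restart have $\deff(\lambda)>\lambda/16$, it doubles $\lambda$ and restarts.

\begin{corollary}\label{cor:rates}
\begin{enumerate}
\item[(i)] In $\R^d$, Algorithm~\ref{alg:square} with $\lambda=16d$ satisfies $R_T(u)\le8d+\Delta_T$.
\item[(ii)] In $\R^d$, the choice $\lambda=(1+1/\varepsilon)^2d$ with $\varepsilon\in(0,1/3]$ gives $R_T(u)\le3d/\varepsilon+3\varepsilon\Delta_T$. If a bound $\Delta\ge\Delta_T$ is known, tuning $\varepsilon$ gives $O(d+\sqrt{d\Delta})$.
\item[(iii)] In any Hilbert space, the doubling version satisfies, simultaneously for all $\lambda>0$,
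\[
 R_T(u)\le O\bigl(1+\deff(\lambda)+\sqrt{\lambda\,\deff(\lambda)}\bigr)+\Delta_T,
\]
where $\deff$ refers to all $T$ residuals.
\end{enumerate}
\end{corollary}
\begin{proof}
Parts (i) and (ii) follow from Theorem~\ref{thm:main} and $\deff\le d$, with $\varepsilon=1/3$ in (i).
For (iii), set $\lambda'=\max\{1,16\deff(\lambda),4\sqrt{\lambda\deff(\lambda)}\}$.
By \eqref{eq:deff},
\[
 \deff(\lambda')\le\max\{1,\lambda/\lambda'\}\,\deff(\lambda)\le\lambda'/16.
\]
So no epoch with parameter at least $\lambda'$ triggers a restart.
Apply Theorem~\ref{thm:main} with $\varepsilon=1/3$ to all but the last round of an epoch with parameter $2^j$.
The regret of that epoch is at most $2^{j-1}+1$ plus its suboptimality.
Summing over $2^j<2\lambda'$ proves the claim.
\end{proof}

Part (iii) applies to kernelized contextual models through the lifting in \cite[Section~5]{Sak26a}.
Under our normalization and optimal feedback, it is the bound of \cite[Corollary~1(iii)]{Sak26a} without the logarithms.

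\section{Optimality among two-sum learners}\label{sec:lower}

\begin{theorem}[Minimax regret of two-sum learners]\label{thm:lower}
There is a universal $c>0$ such that, for all $d,T\ge1$, every two-sum learner has worst-case regret at least $c\min\{d,\sqrt T\}$.
Some two-sum learner has regret at most $\min\{8d,\sqrt T\}$.
\end{theorem}

Write $\Sp(E)$ for the unit sphere of a subspace $E$, and $|U|$ for the normalized measure of a subset $U$ of a sphere.
Fix a learner, a current state, and a subspace $E$ of dimension $m\ge1$.
Call $y\in\sqrt m\,\Sp(E)$ \emph{reachable} if it is the sum of an orthonormal basis of $E$ whose vectors, played in order in the next $m$ rounds, all satisfy \eqref{eq:sign}.
The sets arising below are projections of Borel sets, and hence are measurable.

\begin{lemma}[Many sums are reachable]\label{lem:reach}
There is a universal $c_0>0$ such that the reachable set always has measure at least $c_0$.
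\end{lemma}

Flipping signs in a random basis would give only $2^{-m}$. The dimension-free bound is proved in Appendix~\ref{app:reach}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For the $0$-rule, \eqref{eq:sign} gives $\|S_T\|^2\le T$.
Together with Corollary~\ref{cor:rates}, this proves the upper bound.

For the lower bound, let $D=\min\{d,\lfloor\sqrt T\rfloor\}$.
Regret $1$ can be forced in the first round, so we may assume that $D$ exceeds a large constant.
We play $\lfloor D/4\rfloor$ blocks and maintain the following invariant, with a universal $c_1\in(0,1)$.

\emph{After $k$ blocks there are a state $(t,S,A)$, a subspace $E$ of dimension $D-2k$, a vector $h\perp E$, a number $\rho>0$ with $\|h\|^2+\rho^2=1$, and a set $U\subseteq\Sp(E)$ such that}
\begin{equation}\label{eq:inv}
 |U|\,\rho^{D/4}\ge c_1^k,
\end{equation}
\emph{and, for each $\omega\in U$, some sequence that is legal for $u=h+\rho\omega$ leads to this same state.}

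Initially, $E$ is any $D$-dimensional subspace, $h=0$, $\rho=1$, and $U=\Sp(E)$.
Each block has two steps.

\textbf{Step 1: fix the component along the prediction.\;}
The next prediction $\hat w$ depends only on the state, so it is the same for all $\omega\in U$.
Choose a unit vector $e\in E$ such that $E'=E\cap e^\perp$ is orthogonal to $\hat w$.
Let $n=\dim E'\in[D/2,D]$.

A uniform point of $\Sp(E)$ has the form $xe+\sqrt{1-x^2}\,\omega'$, where $\omega'$ is uniform on $\Sp(E')$ and $x$ is independent with density proportional to $(1-x^2)^{(n-2)/2}$.
Let $U_x\subseteq\Sp(E')$ be the section of $U$ at $x$, so that $\mathbb E|U_x|=|U|$.
Since $\int_{-1}^1(1-x^2)^b\,dx=\Theta(b^{-1/2})$ for $b\ge1$, we have $\mathbb E(1-x^2)^{-D/8}\le C$ for a universal $C$.
Hence some $x\in(-1,1)$ satisfies
\[
 |U_x|\,(1-x^2)^{D/8}\ge|U|/C.
\]
Replace $(E,h,\rho,U)$ by $(E',\,h+\rho xe,\,\rho\sqrt{1-x^2},\,U_x)$.
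No round has been played, and the left side of \eqref{eq:inv} has shrunk by a factor of at most $C$.

\textbf{Step 2: collect regret and hide the move.\;}
For $u=h+\rho\omega$ with $\omega\in U$, play $\omega$.
This move is legal because $\omega\perp\hat w$, and it incurs regret $\rho$.
Then play an orthonormal basis of $E\cap\omega^\perp$ that obeys \eqref{eq:sign}, and call its sum $y'$.
These moves are orthogonal to $u$, so they are legal.
The block adds $n$ to $t$ and adds the orthogonal projector onto $E$ to $A$, regardless of $\omega$.
It adds $y=\omega+y'$ to $S$.

It remains to find one $y$ that works for many $\omega$.
Draw $\omega$ uniformly from $\Sp(E)$ and then $y'$ uniformly from $\sqrt{n-1}\,\Sp(E\cap\omega^\perp)$.
By Lemma~\ref{lem:reach}, the event that $\omega\in U$ and $y'$ is reachable after playing $\omega$ has probability at least $c_0|U|$.
We always have $\|y\|^2=n$ and $\ip{\omega}{y}=1$.
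By rotation invariance, conditionally on $y$,
\[
 \omega=y/n+\sqrt{1-1/n}\;\omega'',\qquad\text{with $\omega''$ uniform on $\Sp(E\cap y^\perp)$.}
\]
Fix a $y$ for which the event has conditional probability at least $c_0|U|$, and let $U''$ be the corresponding set of $\omega''$.
Replace $(E,h,\rho,U)$ by $(E\cap y^\perp,\,h+\rho y/n,\,\rho\sqrt{1-1/n},\,U'')$.
Since $(1-1/n)^{D/8}\ge1/2$, the invariant holds with $c_1=c_0/(2C)$.

\textbf{Total regret.\;}
At the end, \eqref{eq:inv} shows that $U$ is nonempty and that $\rho\ge c_1$.
As $\rho$ never increases, every block incurred regret at least $c_1$ for each surviving $u$.
The total regret is at least $c_1\lfloor D/4\rfloor$, and at most $D^2/4\le T$ rounds were used.
\end{proof}

\section{Exact regret of CoRectron}\label{sec:exact}
We now determine how much the exponent $1$ loses.
Following \cite{Sak26a}, we also impose a payoff bound: $\ip{u}{x-x'}\le B$ for all $x,x'\in\X_t$.
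Legal moves must then satisfy $\ip{u}{z}\le B$ as well.

\begin{theorem}[Sharp constant]\label{thm:exact}
Fix $d\ge2$, $\lambda>0$, and $B\in(0,1]$. As $T\to\infty$, the worst-case regret of the $1$-rule is
\[
 \bigl(\sqrt{(d-1)(d-2)}+o(1)\bigr)\,B\log T.
\]
\end{theorem}

Let $L=\log T$. Asymptotic notation in this section may depend on $d$, $\lambda$, and $B$.
Put $w=A^{-1}S$, $\Phi_t=\ip{S_t}{A_t^{-1}S_t}$, and $H_t=\log\det(A_t/\lambda)$.
We use three facts about the $1$-rule from \cite[Theorem~1, Lemmas~2--3 and their proofs]{Sak26a}:
\begin{gather}
 \Phi_t\le H_t=O(L),\qquad R_t(u)\le BH_t+\sqrt{\lambda H_t},\label{eq:source}\\
 \Phi_t-\Phi_{t-1}=\ip{z_t}{A_t^{-1}z_t}\quad\text{whenever }\ip{\hat w_t}{z_t}=0.\label{eq:gain}
\end{gather}

For a unit vector $n$, write $s(n)=\ip{S}{n}$ and $a(n)=\ip{n}{An}$.
If $E$ is an $A$-invariant plane and all moves lie in $E$, then the restrictions of $S$, $A$, and $w$ to $E$ follow the same dynamics.
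Their potential $\Phi_E\le\Phi$ obeys \eqref{eq:gain}.
For an orthonormal basis $n,m$ of $E$, completing the square gives
\begin{equation}\label{eq:split}
 \Phi_E=\frac{s(n)^2}{a(n)}+V\ip{w}{m}^2,\qquad V=a(m)-\frac{\ip{n}{Am}^2}{a(n)}.
\end{equation}

The next two lemmas are proved in Appendix~\ref{app:pump}.
The first says that substantial regret in a single round requires two small eigenvalues.
The second gains $L$ units of potential in a chosen direction by making one other eigenvalue large.

\begin{lemma}[Pinning]\label{lem:pin}
Let $A\succeq\lambda\Id$ have second smallest eigenvalue at least $L^8$, and let $\ip{S}{w}=O(L)$.
Suppose that a unit vector $n$ has $s(n)\ge1$ and $\|An\|=O(L)$.
Then $\ip{n}{z}\le O(L^{-3/2})$ whenever $\|z\|\le1$ and $\ip{w}{z}\le0$.
\end{lemma}

\begin{lemma}[Pumping]\label{lem:pump}
Suppose that at least $T/d$ rounds remain.
Let $E$ be an $A$-invariant plane with $\tr(A|_E)=O(L)$, and let $n\in\Sp(E)$ have $s(n)\ge1$.
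There is a sequence of at most $T/d$ unit moves in $E$, each satisfying \eqref{eq:sign} and $0\le\ip{n}{z}\le o(1)$, after which:
\begin{enumerate}
\item[(i)] $a(n)$ has increased by $o(1)$, and $s(n)^2/a(n)$ has increased by at least $L-o(L)$;
\item[(ii)] $A$ has a unit eigenvector $n^*\in E$ with $a(n^*)\le a(n)$ and $s(n^*)\ge(1-o(1))s(n)$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
\textbf{Upper bound.\;}
By \eqref{eq:Au} and \eqref{eq:source}, $\|A_tu\|=O(L)$.
So the smallest eigenvalue of $A_t$ is $O(L)$, and $H_T\le(d-1+o(1))L$.

Let $\tau$ be the first time at which $R_\tau(u)\ge1$ and the second smallest eigenvalue is at least $L^8$. Set $\tau=T$ if there is no such time.
Then either $R_{\tau-1}(u)<1$ or $H_{\tau-1}\le(d-2+o(1))L$.
In both cases, \eqref{eq:source} gives $R_\tau(u)\le(d-2+o(1))BL$.

Both conditions persist after $\tau$, so Lemma~\ref{lem:pin} gives $r_t=O(L^{-3/2})$ for $t>\tau$.
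Since $\sum_tr_t=O(L)$,
\[
 \ip{u}{A_Tu}=\lambda+\sum_tr_t^2\le BR_\tau(u)+O(1)\le(d-2+o(1))B^2L.
\]
The Cauchy--Schwarz inequality $R_T(u)^2\le\ip{u}{A_Tu}\,\Phi_T$ completes the bound.

\textbf{Lower bound.\;}
There is nothing to prove for $d=2$. Let $d\ge3$ and $u=e_1$.

\emph{Phase 1: store potential in $u^\perp$.}
Play $e_2$ and set $n=e_2$.
For $j=3,\dots,d$, apply Lemma~\ref{lem:pump} in $\spn(n,e_j)$ and replace $n$ by $n^*$.
Each of these planes is invariant, because $n$ and the untouched $e_j$ are eigenvectors.
All moves are orthogonal to $u$ and hence legal.
We end with an eigenvector $n\perp u$ such that $a(n)=O(1)$ and $s(n)^2/a(n)\ge(d-2-o(1))L$.

\emph{Phase 2: spend it on large regrets.}
Fix $\varepsilon\in(0,1)$, on which constants may now depend.
Let $\beta=(1-\varepsilon)B$ and $k_*=\lfloor(d-2-\varepsilon)L\rfloor$.
In the invariant plane $E=\spn(u,n)$, we play $k_*$ moves of the form $z=\beta u+yn$, each orthogonal to $w$.
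We show that such $y$ exist and are $o(1)$, which makes the moves legal.

Use \eqref{eq:split} in the basis $(u,n)$, and put $\theta=\ip{u}{An}/a(u)$ and $w_n=\ip{w}{n}$.
Initially $\theta=0$ and $V=O(1)$.
After $k\le k_*$ moves, $s(u)=k\beta$ and $a(u)=\lambda+k\beta^2$, so $s(u)^2/a(u)\le k$.
By \eqref{eq:gain}, $\Phi_E$ has not decreased. Hence $Vw_n^2\ge\varepsilon L/2$ for large $T$.
Since $\ip{w}{u}=s(u)/a(u)-\theta w_n$, orthogonality holds for
\[
 y=\theta\beta+\eta,\qquad \eta=-\frac{\beta s(u)}{a(u)w_n},
 \qquad\text{and then}\qquad \eta^2\le\frac1{w_n^2}\le\frac{2V}{\varepsilon L}.
\]
We have $V=\min_{\theta'}\ip{n-\theta'u}{A(n-\theta'u)}$, with the minimum at $\theta'=\theta$.
So the move increases $V$ by at most $\eta^2$, that is, by a factor of at most $1+2/(\varepsilon L)$.
Thus $V=O(1)$ and $|\eta|=O(L^{-1/2})$ throughout.
The $k$th move changes $\theta$ by $\beta\eta/(\lambda+k\beta^2)$.
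Therefore $|\theta|=O(L^{-1/2}\log L)$, and $y=o(1)$ as claimed.

\emph{Phase 3: pump along $u$.}
Now $a(u)\ge k_*\beta^2$, $s(u)^2/a(u)=k_*-O(1)$, and $\tr(A|_E)=O(L)$.
Apply Lemma~\ref{lem:pump} in $E$ with $n=u$. Its moves are legal, and
\[
 R_T(u)^2=s(u)^2\ge k_*\beta^2\,\bigl(k_*+L-o(L)\bigr).
\]
We used at most $(d-1)T/d+O(L)\le T$ rounds.
Letting $T\to\infty$ and then $\varepsilon\to0$ proves the theorem.
\end{proof}

\section{Failure of all other exponents}\label{sec:other}

\begin{theorem}[Polynomial regret]\label{thm:other}
For each $p\ge0$ with $p\notin\{1,2\}$, there is $c_p>0$ such that the $p$-rule has worst-case regret at least $c_pT^{c_p}$ for all $d\ge3$, $T\ge1$, and $\lambda>0$.
\end{theorem}

All moves lie in $\R^3$, so we restrict to that subspace and take $u=e_1$.
Open with the five moves $e_1,\ e_2/\sqrt2,\ -e_2/\sqrt2,\ e_3/\sqrt2,\ -e_3/\sqrt2$.
They are legal because $A$ stays diagonal.
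Afterwards $S=e_1$ and $A=\Lambda\Id$, where $\Lambda=\lambda+1$.
From then on, write $G=A/\Lambda\succeq\Id$. The prediction is a positive multiple of $G^{-p}S$.

Many short moves can shift $S$ while barely changing $G$.

\begin{lemma}[Sliding]\label{lem:slide}
Let $M\ge\max\{1,\|S\|,\|y\|\}$, and suppose that $\ip{G^{-p}(S+\theta y)}{y}\le-1/M$ for all $\theta\in[0,1]$.
Let $N=\lceil2(p+1)M^5\rceil$.
Then $N$ consecutive copies of $y/N$ have norm at most $1$ and satisfy \eqref{eq:sign}.
They add $y$ to $S$ and add a matrix of norm at most $1$ to $G$.
\end{lemma}
\begin{proof}
Every intermediate matrix $G'$ has $\|G'-G\|_{\mathrm F}\le M^2/N\le1$.
The function $x^{-p}$ is $p$-Lipschitz on $[1,\infty)$.
Expanding in eigenbases of $G'$ and $G$ therefore gives $\|G'^{-p}-G^{-p}\|_{\mathrm F}\le p\|G'-G\|_{\mathrm F}$.
So replacing $G$ by $G'$ changes the inner product in the hypothesis by at most $2pM^4/N\le1/M$.
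\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:other}]
Constants may depend on $p$ only.
As long as the moves after the opening lie in $u^\perp$, we have $Ge_1=e_1$ and $S=e_1+x$ with $x\in u^\perp$.
Define $\rho\ge0$ by $\rho^2=\ip{x}{G^{-p}x}$, and note that $\rho\le\|x\|$.

\textbf{Turning $\rho$ into regret.\;}
Suppose $\rho\ge4$, and let $y=(\rho e_1-x)/4$. For $\theta\in[0,1]$,
\[
 \ip{G^{-p}(S+\theta y)}{y}=\tfrac14\bigl(\rho-(1-\theta/2)\rho^2\bigr)\le-1.
\]
Lemma~\ref{lem:slide} with $M=1+\|x\|$ then yields regret $\rho/4$ by legal moves.
Moreover, $\|x\|$ is at most the number of rounds played before this slide.
It thus suffices to reach $\rho^2\ge K$ within $K^{O(1)}$ moves in $u^\perp$, for every large integer $K$.
Small horizons are covered by the opening, which has regret $1$.

\textbf{Case 1: $p<1$ or $\Lambda\ge K^2$.\;}
Play $N$ unit moves in $u^\perp$, each orthogonal to the prediction and signed so that $\ip{z}{x}\ge0$.
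Then $\|x\|^2\ge N$ and $\|G\|\le1+N/\Lambda$, so $\rho^2\ge N(1+N/\Lambda)^{-p}$.
Take $N=\lceil(2K)^{1/(1-p)}\rceil$ if $p<1$, and $N=K^2$ otherwise.

\textbf{Case 2: $p>1$, $p\ne2$, and $\Lambda<K^2$.\;}
Let $Q=K^b$ for a large constant $b$.
Play $e_2$, so that $x=e_2$ and $G_{22}\le2$.
Then play pairs of opposite moves along $e_3$ until $G_{33}=Q^2$, using unit moves except in the last pair.

Put $\beta=G_{22}^{-p/2}\in[2^{-p/2},1]$ and $y=(\beta Q^pe_3-e_2)/4$.
For $\theta\in[0,1]$, we have $\ip{G^{-p}(S+\theta y)}{y}\le-\beta^2/8$.
So we may slide by $y$, with $M=Q^p$.
Afterwards, the unit vector $n=\sqrt{1-Q^{-2}}\,e_2+Q^{-1}e_3$ satisfies
\begin{equation}\label{eq:tilt}
 \ip{x}{n}\ge\beta Q^{p-1}/4,\qquad\ip{n}{Gn}\le4,\qquad\|Gn\|\le2Q.
\end{equation}

Next, let $m$ be a unit vector orthogonal to $u$ and $n$, and play $N$ moves $\pm m$ with legal signs.
This changes none of the quantities in \eqref{eq:tilt}.
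Let $n'$ and $m'$ be the bottom and top unit eigenvectors of the resulting $G$ on $u^\perp$.
The bottom eigenvalue is at most $4$, and the top eigenvalue $\sigma$ is at least $N/\Lambda$.
Also $|\ip{n}{m'}|=|\ip{Gn}{m'}|/\sigma\le2Q/\sigma$.
Expanding $\ip{x}{n}$ in this eigenbasis gives
\begin{equation}\label{eq:fork}
 \frac{\beta Q^{p-1}}4\le2^p\rho+\frac{2Q}{\sigma}\,|\ip{x}{m'}|.
\end{equation}

If $p<2$, take $N=\lceil\Lambda Q^{2/(2-p)}\rceil$.
Since $|\ip{x}{m'}|\le\sigma^{p/2}\rho$, the last term of \eqref{eq:fork} is at most $2\rho$.

If $p>2$, take $N=\lceil Q^p\rceil$.
Since $\|x\|\le2N$, the last term is at most $4QK^2$.
This is at most half the left side when $b(p-2)\ge3$ and $K$ is large.

In both cases $\rho=\Omega(Q^{p-1})$, so $\rho^2\ge K$ when $b(p-1)\ge1$ and $K$ is large.
The number of moves is $K^{O(1)}$.
\end{proof}

Inequality \eqref{eq:fork} shows why the two exceptions occur.
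Its left side grows with $Q$ only if $p>1$.
Its last term can be made negligible for one reason when $p<2$ and for another when $p>2$, and neither reason applies at $p=2$.

\section{Implementation and computational considerations}\label{sec:impl}
\textbf{Finite-dimensional models.\;}
Maintain $A_t^{-1}$ by rank-one updates and apply it twice to $S_t$.
A round takes $O(d^2)$ arithmetic operations and one linear optimization.

\textbf{Kernelized models.\;}
Let $Z_t\colon\R^t\to\VV$ map $e_i$ to $z_i$.
Applying $A_t^{-1}Z_t=Z_t(K_t+\lambda\Id)^{-1}$ twice gives $\hat w_{t+1}=Z_t(K_t+\lambda\Id)^{-2}\mathbf 1$.
Block inversion maintains $(K_t+\lambda\Id)^{-1}$ in $O(t^2)$ time per round.
It also gives the effective dimension $t-\lambda\tr((K_t+\lambda\Id)^{-1})$ needed for doubling.

\section{Conclusion}
The two sums stored by CoRectron support regret $\Theta(\min\{d,\sqrt T\})$, and squaring the preconditioner attains the horizon-free part of this rate.
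Among nonnegative powers in dimension at least three, only the first and second avoid polynomial regret, and only the second is horizon-free.

The results have limitations.
The squared rule does not reach the unrestricted rate $O(\sqrt d)$, and by Theorem~\ref{thm:lower} no two-sum learner can.
Its bound scales with the diameter of the feasible sets rather than with the payoff bound $B$.
Its square-root dependence on suboptimality needs tuning, whereas CoRectron's does not.
Finally, our lower bounds concern deterministic predictions and worst-case tie-breaking. We leave randomized two-sum learners open.

\begin{thebibliography}{99}
\bibitem{BPS17} A.~B\"armann, S.~Pokutta, and O.~Schneider. Emulating the expert: Inverse optimization through online learning. \emph{ICML}, 2017.
\bibitem{BFL21} O.~Besbes, Y.~Fonseca, and I.~Lobel. Online learning from optimal actions. \emph{COLT}, 2021.
\bibitem{Cai26} Y.~Cai, A.~Gupta, V.~Gupta, G.~Guruganesh, Y.~Jiang, C.~Liaw, A.~Mehta, R.~Paes Leme, G.~Velegkas, and D.~Wang. Efficient online inverse optimization with $O(d)$ regret. arXiv:2609.13440, 2026.
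\bibitem{CCG05} N.~Cesa-Bianchi, A.~Conconi, and C.~Gentile. A second-order perceptron algorithm. \emph{SIAM Journal on Computing}, 2005.
\bibitem{DHS11} J.~Duchi, E.~Hazan, and Y.~Singer. Adaptive subgradient methods for online learning and stochastic optimization. \emph{JMLR}, 2011.
\bibitem{FRS18} D.~J.~Foster, A.~Rakhlin, and K.~Sridharan. Online learning: Sufficient statistics and the Burkholder method. \emph{COLT}, 2018.
\bibitem{GGK21} S.~Gollapudi, G.~Guruganesh, K.~Kollias, P.~Manurangsi, R.~Paes Leme, and J.~Schneider. Contextual recommendations and low-regret cutting-plane algorithms. \emph{NeurIPS}, 2021.
\bibitem{Gup26} A.~Gupta, G.~Guruganesh, H.~Lin, V.~Mirrokni, R.~Paes Leme, and D.~P.~Woodruff. Optimal and efficient online inverse optimization. arXiv:2610.08735, 2026.
\bibitem{LW82} T.~L.~Lai and C.~Z.~Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. \emph{Annals of Statistics}, 1982.
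\bibitem{Lat23} T.~Lattimore. A lower bound for linear and kernel regression with adaptive covariates. \emph{COLT}, 2023.
\bibitem{NY83} A.~S.~Nemirovski and D.~B.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{Quad26} Online inverse linear optimization with optimal regret rates and quadratic overhead per round. arXiv:2612.23967, 2026.
\bibitem{Sak26a} S.~Sakaue. Simple projection-free algorithm for contextual recommendation with logarithmic regret and robustness. arXiv:2603.20826, 2026.
\bibitem{Sak26b} S.~Sakaue. Tight regret bound for online inverse linear optimization via multiscale matrix weights. arXiv:2609.26978, 2026.
\bibitem{Sak26c} S.~Sakaue. Minimax-optimal small-loss regret in online convex optimization and applications to contextual search and online inverse optimization. arXiv:2611.27572, 2026.
\bibitem{STBO25} S.~Sakaue, T.~Tsuchiya, H.~Bao, and T.~Oki. Online inverse linear optimization: Efficient logarithmic-regret algorithm, robustness to suboptimality, and lower bound. \emph{NeurIPS}, 2025.
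\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:reach}}\label{app:reach}
\begin{proof}
Let $q_m$ be the infimum of the measure of the reachable set over all learners, states, and $m$-dimensional subspaces.
Clearly $q_1\ge1/2$.

Let $m\ge2$. Let $e\in\Sp(E)$ point along the projection of the current prediction onto $E$, with $e$ arbitrary if that projection vanishes.
Draw $z$ from any distribution on $\{z\in\Sp(E):\ip{e}{z}\le0\}$.
Then draw $y'$ uniformly from $\sqrt{m-1}\,\Sp(E\cap z^\perp)$.
By the definition of $q_{m-1}$, the point $y=z+y'$ is reachable with probability at least $q_{m-1}$.
Consequently, if the law of $y$ has density at most $C$ with respect to the uniform measure, the reachable set has measure at least $q_{m-1}/C$.

First take $z$ uniform on the hemisphere.
A uniform $z$ on the whole sphere would make $y$ uniform, so the density is at most $2$.
Thus $q_m\ge q_{m-1}/2$, and $q_4\ge1/16$.

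For $m\ge5$, take $z$ uniform on the equator $\Sp(E\cap e^\perp)$.
The law of $y$ is then invariant under the orthogonal maps of $E$ that fix $e$.
A coordinate of a uniform point on the sphere of radius $\sqrt m$ in $\R^m$ has density
\[
 f_m(x)=\gamma_m\,(1-x^2/m)_+^{(m-3)/2},\qquad
 \gamma_m=\frac{\Gamma(m/2)}{\sqrt{\pi m}\;\Gamma((m-1)/2)}.
\]
Since $e\perp z$, the coordinate $\ip{e}{y}=\ip{e}{y'}$ has density $f_{m-1}$.
So the density of $y$ with respect to the uniform measure is $(f_{m-1}/f_m)(\ip{e}{y})$.

We claim that $f_{m-1}/f_m\le\exp(C'/m^2)$ on the support of $f_{m-1}$, for a universal $C'$.
Stirling's formula gives $\log\gamma_m=-\frac12\log(2\pi)-\frac3{4m}+O(m^{-2})$, so $\log(\gamma_{m-1}/\gamma_m)=O(m^{-2})$.
For the remaining factor, fix $x^2<m-1$ and let $k\in[m-1,m]$ be real.
Put $\xi=x^2/(k-x^2)$ and $\alpha=1-3/k\ge1/4$. Then
\[
 \frac{\partial}{\partial k}\Bigl[(k-3)\log\Bigl(1-\frac{x^2}k\Bigr)\Bigr]
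 =\alpha\xi-\log(1+\xi)\ge1-\alpha+\log\alpha\ge-O(m^{-2}).
\]
The first inequality is $b-\log b\ge1$ at $b=\alpha(1+\xi)$.
Integrating over $k$ proves the claim.

Hence $q_m\ge q_{m-1}\exp(-C'/m^2)$ for $m\ge5$.
Since $\sum_m m^{-2}$ converges, $\inf_mq_m>0$.
\end{proof}

\section{Proofs of Lemmas~\ref{lem:pin} and~\ref{lem:pump}}\label{app:pump}
\begin{proof}[Proof of Lemma~\ref{lem:pin}]
Write $w=\frac{s(n)}{a(n)}n+\delta$.
Then $\ip{An}{\delta}=0$, so $\ip{\delta}{A\delta}\le\ip{w}{Aw}=O(L)$.
Let $e$ be a bottom unit eigenvector of $A$, with eigenvalue $\sigma_1\ge\lambda$.
Let $\delta'$ be the projection of $\delta$ onto $e^\perp$.
Since $A\succeq L^8\Id$ on $e^\perp$, we have $\|\delta'\|=O(L^{-7/2})$ and $|\ip{n}{e}|=1-o(1)$.
The identity
\[
 0=\ip{An}{\delta}=\sigma_1\ip{n}{e}\ip{\delta}{e}+\ip{An}{\delta'}
\]
now gives $|\ip{\delta}{e}|=O(L^{-5/2})$. Hence $\|\delta\|=O(L^{-5/2})$.
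Finally, $\ip{w}{z}\le0$ implies $\ip{n}{z}\le a(n)\|\delta\|/s(n)=O(L^{-3/2})$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pump}]
Restrict all objects to $E$.
Let $m\in\Sp(E)$ be orthogonal to $n$, and let $s_0,a_0$ be the initial values of $s(n),a(n)$.

First play $\lceil L^8\rceil$ moves $\pm m$, with signs satisfying \eqref{eq:sign}.
They leave $s(n)$ and $An$ unchanged and raise the larger eigenvalue above $L^8$.
By \eqref{eq:split}, $\Phi_E\ge s_0^2/a_0$ at this point.

Next let $N=\lfloor T/(3d)\rfloor$. Consider $2N$ unit moves, each orthogonal to $w$ and signed so that $\ip{n}{z}\ge0$.
Throughout these moves,
\[
 a(n)\le a_0+s(n),\qquad s(n)^2\le a(n)\Phi_E,\qquad \Phi_E=O(L).
\]
Since $a_0=O(L)$, this forces $s(n)=O(L)$.
Each move changes $An$ by a vector of norm $\ip{n}{z}$, so $\|An\|=O(L)$ too.
Lemma~\ref{lem:pin} gives $\ip{n}{z}=O(L^{-3/2})$ for each move.
Hence $a(n)$ increases by only $O(L^{-1/2})$ in total.

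By \eqref{eq:gain}, the $j$th of these moves increases $\Phi_E$ by at least $1/\tr(A|_E)\ge1/(2L^8+j)$.
So from the $N$th move onward,
\[
 \Phi_E\ge s_0^2/a_0+L-o(L).
\]
Because $s(n)=O(L)$, one of the last $N$ moves has $\ip{n}{z}=O(L/T)$. Stop just before it.
As this $z$ is a unit normal to $w$ in the plane, and $\|w\|^2\le\Phi_E/\lambda$,
\[
 |\ip{w}{m}|=\|w\|\,\ip{n}{z}=O(L^{3/2}/T).
\]
Since $V\le\lambda+T$, the second term of \eqref{eq:split} is $o(1)$. This proves (i).

For (ii), let $n^*$ and $m^*$ be the bottom and top unit eigenvectors at the stopping time, with $s(n^*)\ge0$.
Clearly $a(n^*)\le a(n)$.
The top eigenvalue is at least $N/2$, so $|\ip{n}{m^*}|\le2\|An\|/N=O(L/T)$.
Also $\|S\|^2\le(\lambda+T)\Phi_E=O(TL)$. Therefore
\[
 s(n)\le s(n^*)+|\ip{n}{m^*}|\,\|S\|=s(n^*)+o(1).
\]
Since $s(n)\ge1$, this proves (ii).
\end{proof}

\end{document}
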